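# Denoising, cloning and a sharp threshold for the Stein phenomenon in the quantum Gaussian shift model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantum counterpart of estimating a normal mean. An $n$-mode coherent state with unknown amplitude $\theta\in\mathbb C^n$ is received with known thermal noise of $\nu\ge0$ photons per mode. A quantum channel must convert it into the coherent state with amplitude $g\theta$. The losses form a one-parameter family that runs from infidelity to quadratic error and extends the divergence losses for a normal mean studied by Ghosh, Mergel and Datta. The usual rule is the quantum-limited attenuator, the identity or the quantum-limited amplifier, according as $g<1$, $g=1$ or $g>1$. We show that it is minimax and determine exactly when it is admissible among all channels. The answer is the same for every loss in the family. For $g\ne1$ the usual rule is inadmissible if and only if $n\ge2$, except in the error-free case $g<1$, $\nu=0$. In particular, the fidelity of the optimal Gaussian cloner can be strictly increased at every input once there are two modes. For $g=1$ there is a threshold with no classical analogue: the identity is inadmissible if and only if $4(n-1)\nu\ge1$. In every inadmissible case we give an explicit channel that improves on the usual rule under all the losses at once. The two-dimensional admissibility conjecture of Ghosh, Mergel and Datta follows as a by-product.

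*AMS subject classifications:* 62C15; 62C20; 81P47

*Keywords:* Admissibility; Baranchik class; Coherent states; Divergence loss; Fidelity; Minimaxity

## 1. Introduction

Let $X\sim N_p(\theta,\sigma^2I)$. Under squared error, $X$ is admissible for $p\le2$ and inadmissible for $p\ge3$, whatever the value of $\sigma^2$ [2,20]. James and Stein [12] and Baranchik [1] gave explicit improvements, and Brown [3] showed that inadmissibility persists for many other losses.

Ghosh, Mergel and Datta [9] considered losses that compare the fitted distribution with the true one. For a normal mean their divergence loss is
$$
\frac{1-\exp\{-\beta(1-\beta)|\delta-\theta|^2/(2\sigma^2)\}}{\beta(1-\beta)},\qquad 0<\beta<1. \tag{1.1}
$$
Call $\delta(X)=\{1-\omega(S)/S\}X$, with $S=|X|^2/\sigma^2$, a *Baranchik estimator* if $\omega$ is differentiable and nondecreasing and $0<\omega<2(p-2)$. Theorems 5.1 and 5.2 of [9] state that, for $p\geq 3$, every such estimator satisfies
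$$
E_\theta e^{-b|\delta(X)-\theta|^2}>E_\theta e^{-b|X-\theta|^2}\qquad\text{for all }\theta\text{ and all }b>0. \tag{1.2}
$$
That paper also proves minimaxity in every dimension and admissibility for $p=1$, for both estimation and prediction, and conjectures admissibility for $p=2$. For related work on predictive densities see [8,16,17].

These results suggest that the Stein phenomenon depends only on the dimension. A loss that compares distributions allows a more severe test of this idea, because it still makes sense when the data and the answer are quantum states.

The quantum Gaussian shift model [11] is built from coherent states $|\alpha\rangle$, $\alpha\in\mathbb C^n$, which satisfy $|\langle\alpha|\theta\rangle|^2=e^{-|\alpha-\theta|^2}$. Such models are the local limits of regular quantum experiments [15]. One receives the state
$$
\rho_\theta=E\,|\alpha\rangle\langle\alpha|,
$$
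where $\alpha$ is normal with mean $\theta$ and variance $\sigma^2=\nu/2$ in each of its $p=2n$ independent real coordinates. The aim is to produce $|g\theta\rangle$. The noise $\nu\ge0$ and the gain $g>0$ are known. The case $g=1$ is denoising. Turning $m$ copies into $m'$ copies corresponds to $g^2=m'/m$, so $g>1$ includes cloning and $g<1$ includes purification.

A decision rule is a channel $\Lambda$, that is, a completely positive trace-preserving map. Let $N_{g\theta}$ be the operator that counts photons relative to the target $|g\theta\rangle$. For $0\le z\le1$ define the risk
$$
R_z(\theta,\Lambda)=\operatorname{Tr}[\Lambda(\rho_\theta)\,\ell_z(N_{g\theta})],\qquad \ell_z(k)=\sum_{i=0}^{k-1}z^i. \tag{1.3}
$$
Thus $R_0$ is one minus the fidelity, and $R_1$ is the mean squared error in excess of the vacuum noise. A rule that measures the input, computes an estimate $\delta$ and prepares $|g\delta\rangle$ incurs the loss $[1-\exp\{-(1-z)g^2|\delta-\theta|^2\}]/(1-z)$, which has the form (1.1). A general channel need not measure at all.

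The part of the sample mean is played by the quantum-limited Gaussian channel $\Lambda_g$ of gain $g$. We prove that it is always minimax and that, for every $z\in[0,1]$, the following classification holds.

| Gain | Usual rule $\Lambda_g$ | Inadmissible if and only if |
|---|---|---|
| $g>1$ | amplifier or cloner | $n\ge2$ |
| $g<1$ | attenuator | $n\ge2$ and $\nu>0$ |
| $g=1$ | identity | $4(n-1)\nu\ge1$ |

The last line is the main result. It can be written
$$
(p-2)\,\sigma^2\ \ge\ \tfrac14 , \tag{1.4}
$$
and $1/4$ is the vacuum variance of one real coordinate. So at unit gain the Stein phenomenon is absent in every dimension if the noise is weak enough.

There is a simple heuristic for (1.4). Removing $c$ photons multiplies a large amplitude $\alpha$ by about $1-c/(2|\alpha|^2)$. This is a James–Stein factor, and the classical range of constants becomes $0<c\le4(n-1)\nu$. But $c$ is an integer. We show that every integer in this range gives an improvement, and that no channel of any kind does when the range contains no integer.

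The closest earlier work is of two kinds. The first proves optimality of Gaussian devices: among linear amplifiers (Caves [5]), for worst-case joint cloning fidelity (Cerf et al. [6]), and for average fidelity under a Gaussian prior (Chiribella and Xie [7], Zhao and Chiribella [24]). Minimaxity for $z=0$ is essentially contained in these papers. Zhao and Chiribella also observed that leaving the state untouched is the Bayes rule for some gains above one. These results do not decide whether $\Lambda_g$ can be improved at every $\theta$. The second kind, due to Salmon, Strelchuk and Arvidsson-Shukur [19], applies the classical James–Stein estimator to the outcomes of measurements on Gaussian states, so the output is a vector of numbers. To our knowledge, neither the classification above nor the threshold (1.4) has appeared before.

Section 2 contains a quantum version of Stein's differential inequality and a bound on Bayes risks. Section 3 proves minimaxity. Section 4 proves admissibility for one mode and below the threshold, and Section 5 constructs the dominating channels. Section 6 treats the conjecture of [9], and Section 7 concludes. Three computations are deferred to the Appendix.

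For $g\neq1$, inadmissibility reduces exactly to (1.2). That reduction fails at $g=1$, where both directions need new arguments.

## 2. Some preliminary results

We work on the Fock space over $\mathbb C^n$, with annihilation operators $a_i$ and number operator $N=\sum a_i^*a_i$. The projection onto $\{N=j\}$ is $\Pi_j$, and its rank is $d_j=\binom{j+n-1}{j}$. Put
$$
D(\theta)=\exp(\theta\cdot a^*-\bar\theta\cdot a),\qquad|\theta\rangle=D(\theta)|0\rangle,\qquad N_\theta=D(\theta)ND(\theta)^*.
$$
Every channel has a Kraus form $\Lambda(\rho)=\sum_\mu K_\mu\rho K_\mu^*$ with $\sum_\mu|K_\mu|^2=I$, where $|K|^2=K^*K$.

We write $CN(\theta,v)$ for the law on $\mathbb C^n$ with density $\phi_v(\cdot-\theta)$, where $\phi_v(\zeta)=(\pi v)^{-n}e^{-|\zeta|^2/v}$, and $P_v$ for convolution with $\phi_v$. The case $v=0$ is a point mass. For integers $j\geq0$ and $c$, put $[j]_c=j!/(j-c)!$ if $c\le j$, and $[j]_c=0$ otherwise. Throughout,
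$$
x=\frac{\nu}{1+\nu},\qquad \gamma=\frac{1-z}{1-xz}\in[0,1].
$$

The *thermal state with centre $m$ and noise $v$* is $\rho_{m,v}=E|\alpha\rangle\langle\alpha|$ with $\alpha\sim CN(m,v)$. It is standard that $\rho_\theta=\rho_{\theta,\nu}=(1-x)^nx^{N_\theta}$ and that $\langle\alpha|z^{N_\theta}|\alpha\rangle=e^{-(1-z)|\alpha-\theta|^2}$. Hence
$$
\operatorname{Tr}[\rho_{m,v}z^{N_\theta}]=\{1+(1-z)v\}^{-n}\exp\Big\{-\frac{(1-z)|m-\theta|^2}{1+(1-z)v}\Big\}. \tag{2.1}
$$

For $z<1$ we have $R_z=(1-U_z)/(1-z)$, where
$$
U_z(\theta,\Lambda)=\operatorname{Tr}[\Lambda(\rho_\theta)z^{N_{g\theta}}].
$$
Also $R_z\uparrow R_1$ as $z\uparrow1$. The channel $\Lambda_g$ sends $|\alpha\rangle\langle\alpha|$ to the thermal state with centre $g\alpha$ and noise $(g^2-1)_+$. Its risk $R_z^0$ is constant. With $\nu_g=g^2\nu+(g^2-1)_+$, the corresponding values are
$$
U_z^0=\{1+(1-z)\nu_g\}^{-n},\qquad R_1^0=n\nu_g .
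$$

Every bounded risk function is continuous. This is clear for $z<1$. For $z=1$ and $\nu>0$, the first and second moments of the output are Gaussian convolutions that converge for all $\theta$. For $z=1$ and $\nu=0$, the vector $(e^{|\theta|^2/2}a_iK_\mu|\theta\rangle)_{i,\mu}$ is locally bounded with holomorphic coordinates, hence holomorphic. To prove admissibility it therefore suffices to show that $R_z\le R_z^0$ implies equality almost everywhere.

Our first lemma replaces the differential inequality of Stein [21]. Write $\partial_iK=[K,a_i^*]$ and $\bar\partial_iK=[a_i,K]$. These operations commute.

**Lemma 2.1.** *Let $g=1$. Suppose that $\Lambda$ has finitely many Kraus operators and that*
$$
B_1=\sum_{\mu,i}|\partial_iK_\mu|^2,\qquad B_2=\sum_{\mu,i}|\bar\partial_iK_\mu|^2,\qquad B_3=\sum_{\mu,i,k}|\partial_i\bar\partial_kK_\mu|^2
$$
*are bounded. Then for all $\theta$ and $z\in[0,1]$, with $\alpha\sim CN(\theta,xz/(1-xz))$,*
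$$
R_z^0-R_z(\theta,\Lambda)\ \ge\ \frac{U_z^0}{1-xz}\,E\,\langle\alpha|\,xB_1-B_2-xB_3\,|\alpha\rangle .
$$

**Proof of Lemma 2.1.** We may assume $z<1$, since $z=1$ follows by a limit. Conjugating by $D(\theta)$, we may also assume $\theta=0$. Let $\widehat K(\alpha)=\langle\alpha|K|\alpha\rangle$. We claim that every bounded $K$ satisfies
$$
\operatorname{Tr}[K^*z^NK\rho_0]\ \ge\ U_z^0\,E\sum_{k,l}\frac{(x\gamma)^{|k|}(1-\gamma)^{|l|}}{k!\,l!}\,\big|\partial_\alpha^k\partial_{\bar\alpha}^l\widehat K(\alpha)\big|^2, \tag{2.2}
$$
where $k,l$ are multi-indices.

A displacement operator is a multiple of $e^{s\cdot a^*}e^{t\cdot a}$, for which $\widehat K=e^{s\cdot\bar\alpha+t\cdot\alpha}$. On two such operators, with parameters $(s,t)$ and $(s',t')$, the polarized forms of both sides of (2.2) equal
$$
U_z^0\exp\Big\{\frac{xz(s\cdot t+\bar s'\cdot\bar t')+x\,t\cdot\bar t'+z\,s\cdot\bar s'}{1-xz}\Big\}.
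$$
So (2.2) is an equality on the span of the displacement operators. By Kaplansky's density theorem, every bounded $K$ is a strong limit of a bounded sequence from this span. Along the sequence the left side converges, and so does each derivative of $\widehat K$. Fatou's lemma gives (2.2).

Now $\partial_{\bar\alpha}^l\widehat K=\langle\alpha|(a-\alpha)^lK|\alpha\rangle$, and the vectors $(a^*-\bar\alpha)^l|\alpha\rangle/\sqrt{l!}$ form an orthonormal eigenbasis of $N_\alpha$. Since $(1-\gamma)^{m}\ge1-\gamma m$ for integers $m\geq0$,
$$
\sum_l\frac{(1-\gamma)^{|l|}}{l!}|\partial_{\bar\alpha}^l\widehat K|^2
=\langle\alpha|K^*(1-\gamma)^{N_\alpha}K|\alpha\rangle
\ge\Big\langle\alpha\Big|\,|K|^2-\gamma\sum_i|\bar\partial_iK|^2\,\Big|\alpha\Big\rangle .
$$
Keep only the terms with $|k|\le1$ in (2.2). Apply the last inequality to $K_\mu$ and to $\partial_iK_\mu$, noting that $\partial_{\alpha_i}\widehat K=\widehat{\partial_iK}$. Summation over $\mu$ gives
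$$
U_z/U_z^0\ge1+\gamma E\langle\alpha|xB_1-B_2-x\gamma B_3|\alpha\rangle .
$$
Use $\gamma\le1$ and divide by $1-z$. □

The second lemma bounds the Bayes performance of an arbitrary channel. Its proof uses Nelson's theorem [18]: if $\zeta,\zeta'$ are independent $CN(0,1)$ vectors and $1<p_1\le p_2$, then $\psi\mapsto E\psi(\sqrt r\,\cdot+\sqrt{1-r}\,\zeta')$ is a contraction from $L^{p_1}(\phi_1)$ to $L^{p_2}(\phi_1)$ whenever $0\le r\le(p_1-1)/(p_2-1)$. Hypercontractivity for holomorphic functions goes back to Janson [13].

**Lemma 2.2.** *Let $z<1$. There are $q>1$ and $t\ge0$, depending only on $(g,\nu,z)$, with the following property. If positive functions $f,F$ satisfy*
$$
(P_tf^q)\,(P_1F^{-q})\le1\quad\text{everywhere}, \tag{2.3}
$$
*then every channel satisfies $\int fU_z\,d\theta\le U_z^0\int F\,d\theta$.*

**Proof of Lemma 2.2.** Let $k(w|\alpha)=\pi^{-n}\langle w|\Lambda(|\alpha\rangle\langle\alpha|)|w\rangle$, a probability density in $w$. Since $(1-z)^nz^{N_{g\theta}}$ is a thermal state,
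$$
U_z(\theta)=\Big(\frac\pi{1-z}\Big)^nE\,k(g\theta+\xi_2\,|\,\theta+\xi_1),
$$
where $\xi_1\sim CN(0,\nu)$ and $\xi_2\sim CN(0,z/(1-z))$ are independent. Define $\xi$, $\zeta$ and functions $\psi_y\ge0$ by
$$
\begin{array}{llll}
g\le1:&\xi=\xi_1,&\zeta=\xi_2-g\xi_1,&\phi_1(\zeta)\psi_y(\zeta)^2=k(gy+\zeta\,|\,y);\\[2pt]
g>1:&\xi=\xi_2/g,&\zeta=\xi_1-\xi_2/g,&\phi_1(\zeta)\psi_y(\zeta)^2=g^{2n}k(gy\,|\,y+\zeta).
\end{array}
$$
By the Kraus form, $\psi_y$ is the norm of an antiholomorphic or holomorphic $\ell^2$-valued function. It is therefore subharmonic.

Substitute $y=\theta+\xi$ and tilt the law of $(\xi,\zeta)$ by $e^{-|\zeta|^2}$. In both cases the constants combine to $U_z^0$, and
$$
\int fU_z=U_z^0\int\widetilde E\,[f(y-\xi)\psi_y(\zeta)^2]\,dy .
$$
Under the tilted law, $\xi\sim CN(0,t)$ and $\zeta\sim CN(0,r)$ for some $t\ge0$ and $r<1$. Choose $q>1$ with $r\le\{(q-1)/(q+1)\}^2$.

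Subharmonicity gives $\psi_y(\sqrt r\zeta)\le E_{\zeta'}\psi_y(\sqrt r\zeta+\sqrt{1-r}\zeta')$. Apply Hölder's inequality and then Nelson's theorem with $p_1=2q/(q+1)$ and $p_2=2q/(q-1)$. This yields
$$
\widetilde E\,[f(y-\xi)\psi_y(\zeta)^2]\le(P_tf^q)^{1/q}(y)\,\|\psi_y\|^2_{L^{p_1}(\phi_1)} . \tag{2.4}
$$

If $g\le1$, then $\|\psi_y\|_{L^{p_1}}\le\|\psi_y\|_{L^2}=1$. By (2.3) and Jensen's inequality, (2.4) is at most $P_1F(y)$.

If $g>1$, Hölder's inequality gives
$$
\|\psi_y\|_{L^{p_1}}^2\le(P_1F^{-q})^{1/q}(y)\int g^{2n}k(gy|\alpha)F(\alpha)\,d\alpha ,
$$
so (2.4) is at most the last integral. In either case the bound integrates over $y$ to $\int F$. □

We apply this lemma to slowly varying priors. Let $T\ge1$ and $0\le\varepsilon\le1/2$, with $\varepsilon=0$ unless $n=1$. Put
$$
f(\theta)=(1+|\theta|^2)^{-\varepsilon}\Big(1+\frac{|\theta|^2}{T^2}\Big)^{-n-1},\qquad
\mathcal E(\theta)=\frac{\varepsilon^2}{1+|\theta|^2}+\frac{\varepsilon}{(1+|\theta|^2)^{3/2}}+\frac1{T^2+|\theta|^2}. \tag{2.5}
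$$

**Lemma 2.3.** *The following hold with constants independent of $\varepsilon$ and $T$.*

*(a) For each real $q$ and $t\ge0$ there is $C$ such that $P_tf^q\le f^qe^{C\mathcal E}$.*

*(b) For each $q>1$ and $t\ge0$ there is $C_1>0$ such that $F=fe^{C_1\mathcal E}$ satisfies (2.3) whenever $C_1\sup\mathcal E\le1$.*

The proof is in the Appendix. Lemmas 2.2 and 2.3 show that, for $z<1$ and sufficiently small $\varepsilon$ and $1/T$, every channel satisfies
$$
\int f\,(U_z-U_z^0)\,d\theta\le2C_1\int f\,\mathcal E\,d\theta . \tag{2.6}
$$

## 3. Minimaxity results

**Theorem 3.1.** *For all $n\ge1$, $g>0$, $\nu\ge0$ and $z\in[0,1]$, the channel $\Lambda_g$ is minimax under (1.3).*

**Proof of Theorem 3.1.** Let $z<1$ and take $\varepsilon=0$ in (2.6). Then $\mathcal E\le T^{-2}$, so $\inf_\theta U_z\le U_z^0+2C_1T^{-2}$. Let $T\to\infty$. For the quadratic loss, note that $\sup_\theta R_1\ge\sup_\theta R_z\ge R_z^0$ and let $z\uparrow1$. □

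## 4. Admissibility for one mode and below the threshold

**Theorem 4.1.** *If $n=1$, then $\Lambda_g$ is admissible under (1.3) for all $g>0$, $\nu\ge0$ and $z\in[0,1]$.*

**Proof of Theorem 4.1.** Suppose $R_z(\theta,\Lambda)\le R_z^0$ for all $\theta$.

For $z<1$ we follow Blyth's method [2]. In the plane, direct integration of (2.5) gives
$$
\int f\,\mathcal E\le C(\varepsilon+T^{-2\varepsilon}). \tag{4.1}
$$
Let $\varepsilon\to0$ and $T\to\infty$ in such a way that $T^{-2\varepsilon}\to0$. Then $f\to1$ pointwise. By (2.6) and Fatou's lemma, the nonnegative function $U_z-U_z^0$ has integral zero.

Next let $z=1$ and $g\le1$. If $\nu=0$, then $R_1^0=0$. Otherwise $m(\alpha)=\operatorname{Tr}[\Lambda(|\alpha\rangle\langle\alpha|)a]$ is defined almost everywhere, and
$$
g^2\nu\ge R_1(\theta)\ge E|m(\alpha)-g\theta|^2,\qquad\alpha\sim CN(\theta,\nu).
$$
The usual estimator of a bivariate normal mean is admissible [20], so both inequalities are equalities.

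Finally let $z=1$ and $g>1$. We combine the information inequality method of Hodges and Lehmann [10] with the bound of Yuen and Lax [23]. Let $W$ have density $\pi^{-1}\langle w|\Lambda(\rho_\theta)|w\rangle$, and put $h(\theta)=E_\theta W-g\theta$. Then
$$
\operatorname{Var}W:=E|W-EW|^2=R_1+1-|h|^2 .
$$
We have $\partial_\theta\rho_\theta=(1+\nu)^{-1}(a-\theta)^*\rho_\theta$ and $\operatorname{Tr}[\rho_\theta(a-\theta)(a-\theta)^*]=1+\nu$. For bounded $\psi$, the Cauchy–Schwarz inequality therefore gives
$$
2g\operatorname{Re}\partial_\theta E_\theta\psi(W)-g^2\le|\partial_\theta E_\theta\psi(W)|^2\le\frac{\operatorname{Var}\psi(W)}{1+\nu}.
$$
Take for $\psi$ the projection onto a disc, which does not increase the variance, and let its radius tend to infinity. In the sense of distributions we obtain
$$
R_1^0-R_1+|h|^2+2g(1+\nu)\operatorname{Re}\partial_\theta h\le0 .
$$
Test this against $\chi^2$, with $\chi$ real, smooth and compactly supported, and complete the square. The result is $\int\chi^2(R_1^0-R_1)\le C\int|\nabla\chi|^2$. In the plane, $\chi$ can equal one on any given disc while $\int|\nabla\chi|^2$ is arbitrarily small. Hence $R_1=R_1^0$ almost everywhere. □

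The next result holds in every dimension.

**Theorem 4.2.** *Let $g=1$ and $4(n-1)\nu<1$. Then the identity channel is admissible under (1.3) for every $z\in[0,1]$.*

The proof rests on the fact that a channel changes the photon number by an integer. For $j\ge0$ and integers $c\le j$ let
$$
p_{jc}=d_j^{-1}\operatorname{Tr}[\Pi_{j-c}\Lambda(\Pi_j)].
$$
This is the probability of losing $c$ photons out of $j$, and $\sum_cp_{jc}=1$. The following lemma bounds the gain of any channel, under a Gaussian prior, in terms of these numbers alone.

**Lemma 4.3.** *Let $g=1$, $\nu>0$, $1+x<\kappa<2$ and $0<v<1-x$. For $1\le c\le j$ put*
$$
h=\frac c2,\qquad\delta=(n+h-1)v,\qquad\lambda=\frac{\delta}{j+n+\delta},\qquad\varphi_{jc}(u)=h(\kappa u-\lambda).
$$
*There is $u_0>0$ such that the following holds for $0<u<u_0$, all $z\in[0,1]$ and all channels. If $\theta\sim CN(0,A)$ with $A=(1-e^{-u})^{-1}-(1-xz)^{-1}$, then*
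$$
E[R_z^0-R_z(\theta,\Lambda)]\le\frac{U_z^0\,(1-e^{-u})^n}{1-xz}\sum_{j\ge1}d_je^{-ju}\sum_{c=1}^jp_{jc}\{e^{\varphi_{jc}(u)}-1\}. \tag{4.2}
$$

The proof is in the Appendix.

**Proof of Theorem 4.2.** The case $\nu=0$ is trivial, since then $R_z^0=0$. The hypothesis is equivalent to $(n-1)(1+x)<(n-\frac12)(1-x)$. We can therefore choose $\kappa,v$ as in Lemma 4.3, and a number $k>n-1$, such that
$$
k\kappa\le(n-\tfrac12)v. \tag{4.3}
$$
Suppose $R_z\le R_z^0$. We mix the Gaussian priors over their variance, as in Strawderman [22], by integrating (4.2) against $(1-e^{-u})^{-n}u^{k-1}e^{-4nu}\,du$ on $(0,u_0)$. Write $J=j+4n$.

*Each term has a nonpositive integral.* Put $t=(n-\frac12)/(n+h-1)$. Because $c$ is a positive integer, $h\ge\frac12$ and so $t\le1$. By (4.3),
$$
k\kappa/\lambda=k\kappa+(k\kappa/\delta)(j+n)\le2n+tj .
$$
Since $j\ge2h$, we have $(1-t)j\ge2h-2ht\ge2h-2n$. Hence
$$
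J-h\kappa\ge j+4n-2h\ge2n+tj\ge k\kappa/\lambda .
$$
It follows that $k\log\{J/(J-h\kappa)\}\le kh\kappa/(J-h\kappa)\le h\lambda$. Equivalently,
$$
\int_0^\infty u^{k-1}e^{-Ju}e^{\varphi_{jc}(u)}du=\frac{\Gamma(k)e^{-h\lambda}}{(J-h\kappa)^k}\le\frac{\Gamma(k)}{J^k}=\int_0^\infty u^{k-1}e^{-Ju}du. \tag{4.4}
$$
The function $e^{\varphi_{jc}}-1$ changes sign once, from negative to positive. So (4.4) implies
$$
\int_0^{u_0}u^{k-1}e^{-Ju}\{e^{\varphi_{jc}(u)}-1\}\,du\le0 .
$$

*Summation and integration may be interchanged.* We have $(e^\varphi-1)_+\le\varphi_+e^\varphi$ and
$$
(\varphi_{jc})_+\le h\kappa^2u^2/(4\lambda)\le CJu^2,
$$
with $C$ independent of $j$ and $c$. Also $J-h\kappa\ge(1-\kappa/2)J$. By (4.4),
$$
\int_0^\infty u^{k-1}e^{-Ju}(e^{\varphi_{jc}}-1)_+\,du\le CJ\,\frac{k(k+1)}{(J-h\kappa)^2}\,\frac{\Gamma(k)}{J^k}\le C'J^{-k-1}.
$$
Since $d_j=O(J^{n-1})$ and $k>n-1$, the series $\sum d_jJ^{-k-1}$ converges. The positive parts are thus integrable, which justifies the interchange.

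Hence the right side of (4.2) has a nonpositive integral. The left side is nonnegative, so it vanishes for almost every $u$. Therefore $R_z=R_z^0$ almost everywhere. □

## 5. Inadmissibility results for $n\ge2$

We begin with unit gain. For integers $L\ge c\ge1$, let $\Gamma_{c,L}$ have the Kraus operators
$$
K_k=\Big\{\binom c{|k|}[L]_{c-|k|}\frac{|k|!}{k!}\Big\}^{1/2}a^k\,[N+L]_c^{-1/2},\qquad k\in\{0,1,\dots\}^n,\ |k|\le c. \tag{5.1}
$$
We have $\sum_{|k|=r}(r!/k!)|a^k|^2=[N]_r$. Vandermonde's identity then gives $\sum|K_k|^2=I$, so $\Gamma_{c,L}$ is a channel. It adds $L$ fictitious photons to the $N$ real ones and discards $c$ of the total at random. For $c=1$ the Kraus operators are $\sqrt L(N+L)^{-1/2}$ and $a_i(N+L)^{-1/2}$. This is a quantum analogue of the estimator $\{1-b/(a+|X|^2)\}X$ used by Stein [20].

**Theorem 5.1.** *Let $g=1$, and let $c,L$ be integers with $1\le c\le4(n-1)\nu$ and $L\ge13c^3$. Then*
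$$
R_z(\theta,\Gamma_{c,L})<R_z^0\qquad\text{for all }\theta\in\mathbb C^n\text{ and }z\in[0,1].
$$

The proof, given in the Appendix, shows that the operator $xB_1-B_2-xB_3$ of Lemma 2.1 is strictly positive.

**Remark 1.** The channel $\Gamma_{1,13}$ depends on neither $\nu$ nor $z$. By Theorems 4.2 and 5.1, it dominates the identity at unit gain whenever any channel does.

Now let $g\ne1$. Put $r=\min(g,1/g)$ and $\tau=(1-r^2)^{-1}$, and for $y\in\mathbb C^n$ define
$$
K_y=(\pi\tau)^{-n/2}D(gy)\,r^N\,D(-y).
$$
Since $r^N|\alpha\rangle=e^{-|\alpha|^2/(2\tau)}|r\alpha\rangle$,
$$
K_y|\alpha\rangle\langle\alpha|K_y^*=\phi_\tau(y-\alpha)\,|gy+r(\alpha-y)\rangle\langle gy+r(\alpha-y)|. \tag{5.2}
$$
It follows that $\int|K_y|^2dy=I$ and $\Lambda_g(\rho)=\int K_y\rho K_y^*\,dy$. Thus $\Lambda_g$ can be carried out as a partial measurement with outcome $Y$, followed by a displacement. For the amplifier this is the feed-forward scheme of Josse et al. [14].

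Under $\rho_\theta$ the outcome is $Y\sim CN(\theta,\nu+\tau)$. For any estimator $\delta(Y)$ of $\theta$, let $\Lambda^\delta$ be the channel with Kraus operators
$$
D\big(\mu\{\delta(y)-y\}\big)K_y,\qquad\text{where }\mu=g-\frac{r\tau}{\nu+\tau}.
$$

**Theorem 5.2.** *Let $n\ge2$, and suppose that either $g>1$, or $g<1$ and $\nu>0$. Let $\delta$ be any Baranchik estimator with $p=2n$ and $\sigma^2=(\nu+\tau)/2$. Then*
$$
R_z(\theta,\Lambda^\delta)<R_z^0\qquad\text{for all }\theta\in\mathbb C^n\text{ and }z\in[0,1].
$$

**Proof of Theorem 5.2.** Average (5.2) over $\alpha\sim CN(\theta,\nu)$. Given $Y=y$,
$$
\alpha\sim CN\Big(y+\frac{\tau(\theta-y)}{\nu+\tau},\ \frac{\nu\tau}{\nu+\tau}\Big).
$$
So the conditional output of $\Lambda^\delta$ is thermal, with centre $g\theta+\mu\{\delta(y)-\theta\}$ and noise $\nu'=r^2\nu\tau/(\nu+\tau)$. By (2.1),
$$
U_z(\theta,\Lambda^\delta)=\{1+(1-z)\nu'\}^{-n}\,E_\theta\exp\Big\{-\frac{(1-z)\mu^2|\delta(Y)-\theta|^2}{1+(1-z)\nu'}\Big\}. \tag{5.3}
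$$
Similarly $R_1=n\nu'+\mu^2E_\theta|\delta(Y)-\theta|^2$. The hypotheses give $\mu>0$, and the choice $\delta(y)=y$ gives $\Lambda_g$. The result follows from (1.2) when $z<1$, and from Baranchik's theorem [1] when $z=1$. □

If $g<1$ and $\nu=0$, then $\Lambda_g$ has zero risk. Together with this observation, Theorems 4.1, 4.2, 5.1 and 5.2 prove the classification stated in Section 1.

**Remark 2.** The improvement can be large. For cloning one pure copy into two we have $\nu=0$ and $g^2=2$, so $\tau=2$ and $\mu^2=1/2$. The Gaussian cloner has joint fidelity $2^{-n}$. The James–Stein estimator satisfies the standard bound $E|\delta-\theta|^2\le2\sigma^2+|\theta|^2$. By (5.3) and Jensen's inequality, the corresponding cloner has fidelity at least $\exp(-1-|\theta|^2/2)$ for every $n\ge2$. Its fidelity also exceeds $2^{-n}$ at every $\theta$.

## 6. The classical problem for $p=2$

Let $X\sim N_2(\theta,\sigma_x^2I)$ and $Y\sim N_2(\theta,\sigma_y^2I)$ be independent, with known variances. The divergence risk of a predictive density $\hat p(y|X)$ is $\{1-V(\theta)\}/\{\beta(1-\beta)\}$, where
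$$
V(\theta)=E_\theta\int N(y|\theta,\sigma_y^2I)^{1-\beta}\,\hat p(y|X)^\beta\,dy .
$$
Let $p_0$ be the $N_2(0,\{(1-\beta)\sigma_x^2+\sigma_y^2\}I)$ density. The following was conjectured in [9], where the method of Brown and Fox [4] was proposed as a possible route.

**Theorem 6.1.** *Let $p=2$ and $0<\beta<1$. Under divergence loss, the estimator $X$ and the predictive density $p_0(y-X)$ are admissible.*

**Proof of Theorem 6.1.** For estimation take $n=1$, $\nu=z=0$ and $g^2=1+\beta(1-\beta)$, and rescale so that $2\sigma_x^2=\tau$. Then $\mu^2=\beta(1-\beta)/(2\sigma_x^2)$. By (5.3), an estimator dominating $X$ would give a channel dominating $\Lambda_g$. This contradicts Theorem 4.1.

For prediction, let $(\xi,\zeta)$ have density proportional to
$$
N(\xi|0,\sigma_x^2I)\,N(\xi+\zeta|0,\sigma_y^2I)^{1-\beta}\,p_0(\zeta)^\beta .
$$
The normalizing constant is the value $V^0$ of $V$ for $p_0(y-X)$. The marginal density of $\zeta$ is $p_0$, and $\xi\sim CN(0,t)$ for some $t$. Take $f$ from (2.5) and $q=1/(1-\beta)$. Hölder's inequality and Lemma 2.3(a) give
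$$
\int fV=V^0\int E\Big[f(w-\xi)\Big\{\frac{\hat p(w+\zeta|w)}{p_0(\zeta)}\Big\}^\beta\Big]dw\le V^0\int(P_tf^q)^{1/q}\le V^0\int f+C\int f\,\mathcal E .
$$
If $V\ge V^0$, then (4.1) and Fatou's lemma give $V=V^0$ almost everywhere. Since $V$ is continuous, equality holds everywhere. □

## 7. Summary and conclusion

For known isotropic thermal noise and a coherent target, admissibility of the usual Gaussian channel is now determined for every number of modes, every gain and every loss (1.3). The loss robustness found in [9] carries over: neither the classification nor the dominating channels depend on the loss. Dimension, however, is no longer the only thing that matters. At unit gain the Stein phenomenon occurs exactly when $(p-2)\sigma^2$ reaches the vacuum variance.

We have not shown that the dominating channels are themselves admissible. We have also not treated squeezed noise, or mixed target states under divergences that are nonlinear in the output.

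## Appendix

**Proof of Lemma 2.3.** Let $G=-\log f$. Differentiation shows that $|\nabla G|$ is bounded and that
$$
|\nabla G|^2+|\Delta G|+|\nabla^3G|\le C\mathcal E .
$$
When $\varepsilon>0$ this uses the planar identity $\Delta\log(1+|\theta|^2)=4(1+|\theta|^2)^{-2}$. We also have $\mathcal E(\theta+\zeta)\le C(1+|\zeta|)^3\mathcal E(\theta)$.

Let $\zeta\sim CN(0,t)$ and $Z=G(\theta+\zeta)-G(\theta)$. By Taylor's formula and isotropy,
$$
|EZ|\le C\mathcal E(\theta),\qquad Z^2\le C(1+|\zeta|)^5\mathcal E(\theta),\qquad|Z|\le C|\zeta| .
$$
Since $e^{-qZ}\le1-qZ+q^2Z^2e^{|qZ|}$, we get $Ee^{-qZ}\le1+C\mathcal E(\theta)$. This proves (a).

For (b), note that $P_1\mathcal E\ge c_0\mathcal E$ for some $c_0>0$. If $C_1\sup\mathcal E\le1$, then $e^{-2qC_1\mathcal E}\le1-C_1\mathcal E/2$. The Cauchy–Schwarz inequality and (a) give
$$
(P_tf^q)(P_1F^{-q})\le(P_tf^q)(P_1f^{-2q})^{1/2}(P_1e^{-2qC_1\mathcal E})^{1/2}\le\exp\{(C-c_0C_1/4)\mathcal E\},
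$$
where $C$ does not depend on $C_1$. Take $C_1=4C/c_0$. □

**Proof of Lemma 4.3.** Assume first that $z<1$. Put
$$
s=(A^{-1}+2-x-z)^{-1},\quad b=(1-x)(1-z)s,\quad x_1=x+(1-x)^2s,\quad z_1=z+(1-z)^2s .
$$
With $W=1-xz$ and $\epsilon=1/(AW)$, direct calculation gives
$$
1-b=sW(1+\epsilon),\quad x_1=sW(1+x\epsilon),\quad z_1=sW(1+z\epsilon),\quad(1-b)^2-x_1z_1=\frac{sW}A, \tag{A.1}
$$
and
$$
b+\frac{x_1z_1}{1-b}=\frac{1+xz\epsilon}{1+\epsilon}=e^{-u}. \tag{A.2}
$$

*Step 1: the Gaussian average.* Let $\mathcal DK=\sum_ia_iKa_i^*$, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. If $K$ has finitely many nonzero entries in the number basis, then
$$
E\operatorname{Tr}[K^*z^{N_\theta}Kx^{N_\theta}]=(s/A)^n\,\big\|z_1^{N/2}(e^{b\mathcal D}K)x_1^{N/2}\big\|_2^2 . \tag{A.3}
$$
To see this, put $|w)=e^{|w|^2/2}|w\rangle$. Then
$$
(w'|z^{N_\theta}|w)=\exp\{z\bar w'\cdot w+(1-z)(\bar w'\cdot\theta+\bar\theta\cdot w-|\theta|^2)\},
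$$
and $|w)(\alpha|$ is an eigenvector of $\mathcal D$ with eigenvalue $\bar\alpha\cdot w$. On the pair $|w)(\alpha|$, $|w')(\alpha'|$, the polarized forms of both sides of (A.3) therefore equal
$$
(s/A)^n\exp\{z_1\bar w'\cdot w+x_1\bar\alpha\cdot\alpha'+b(\bar\alpha\cdot w+\bar w'\cdot\alpha')\}.
$$
Comparing Taylor coefficients proves (A.3).

*Step 2: reduction to the numbers $p_{jc}$.* Suppose $K=\Pi_{j-c}K\Pi_j$ and $K'=\Pi_{j-1-c}K'\Pi_{j-1}$. Then
$$
|\langle K',\mathcal DK\rangle|=\Big|\sum_i\langle K'a_i,a_iK\rangle\Big|\le\sqrt{(j+n-1)(j-c)}\,\|K'\|_2\|K\|_2 .
$$
By iteration, for $\max(c,0)\le m\le j$,
$$
\|\mathcal D^{j-m}K\|_2^2\le\frac{d_m}{d_j}\Big\{\frac{(j+n-1)!}{(m+n-1)!}\Big\}^2\frac{[m]_c}{[j]_c}\,\|K\|_2^2 .
$$
The Kraus operators of $\Lambda$ satisfy $\sum_\mu\|\Pi_{j-c}K_\mu\Pi_j\|_2^2=d_jp_{jc}$. Apply (A.3) to their compressions to finitely many photon numbers, and use the triangle inequality within each block. Then remove the compression by Fatou's lemma. With $f_c(j)=(p_{jc}/[j]_c)^{1/2}$, this gives
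$$
EU_z\le\Big\{\frac{(1-x)s}A\Big\}^n\sum_c\sum_{m\ge\max(c,0)}d_m(x_1z_1)^mz_1^{-c}[m]_c\Big\{\sum_{j\ge m}\binom{j+n-1}{j-m}b^{j-m}f_c(j)\Big\}^2 .
$$

Introduce integer random variables $0\le M\le J$ by
$$
P(M=m)\propto d_m\Big\{\frac{x_1z_1}{(1-b)^2}\Big\}^m,\qquad P(J=j|M=m)=\binom{j+n-1}{j-m}b^{j-m}(1-b)^{m+n}.
$$
By (A.2), $P(J=j)=d_j(1-e^{-u})^ne^{-ju}$. Given $J=j$, the variable $M$ is binomial with parameters $j$ and $\eta=x_1z_1e^u/(1-b)$. Since $U_z^0=\{(1-x)/W\}^n$, (A.1) turns the last bound into
$$
EU_z\le U_z^0\sum_cz_1^{-c}\,E\big[[M]_c\{E(f_c(J)|M)\}^2\big].
$$

For positive functions $G_c$ put $\widehat G_c(m)=E\{G_c(J)|M=m\}$. The Cauchy–Schwarz inequality gives $\{E(f_c|M)\}^2\le\widehat G_c(M)E(f_c^2/G_c|M)$. This is the Schur test, and it yields
$$
EU_z\le U_z^0\,E\sum_{c\le J}p_{Jc}S_{Jc},\qquad S_{jc}=\frac{E\{[M]_c\widehat G_c(M)\,|\,J=j\}}{z_1^c\,[j]_c\,G_c(j)} . \tag{A.4}
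$$

*Step 3: choice of $G_c$.* From (A.1) and (A.2),
$$
\frac\eta{z_1}=\frac{1+x\epsilon}{1+xz\epsilon},\qquad\frac{1-b}{z_1}=\frac{1+\epsilon}{1+z\epsilon},\qquad\frac1\eta-1=\frac{\gamma(1-x)(1+\epsilon)}{(1+x\epsilon)(1+z\epsilon)} . \tag{A.5}
$$

For $c\le0$ take $G_c=1$. The binomial theorem gives $E([M]_c|J=j)\le\eta^c[j]_c$. Hence $S_{jc}\le(\eta/z_1)^c\le1$.

For $c\ge1$ and $h=c/2$ take, for real $t\ge c$,
$$
G_c(t)=\frac{\Gamma(t+n-h)}{\Gamma(t+n)}=\frac1{\Gamma(h)}\int_0^1(1-w)^{t+n-h-1}w^{h-1}dw .
$$
The negative binomial series gives $\widehat G_c=(1-b)^hG_c$. Weighting the binomial law of $M$ by $[M]_c$ turns it into that of $c+\mathrm{Bin}(j-c,\eta)$. Therefore
$$
E\{[M]_cG_c(M)|J=j\}=\frac{\eta^c[j]_c}{\Gamma(h)}\int_0^1(1-w)^{n+h-1}(1-\eta w)^{j-c}w^{h-1}dw .
$$
Use $1-w\le(1-\eta w)^{1/\eta}$, substitute $w'=\eta w$, and enlarge the range of integration to $(0,1)$. The last expression is then at most $\eta^h[j]_cG_c(j+\delta')$, where $\delta'=(n+h-1)(1/\eta-1)$.

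Since $(\log\Gamma)''(t)\ge1/t$, we have $-(\log G_c)'(t)\ge h/(t+n)$. Consequently
$$
S_{jc}\le\Big\{\frac{\eta(1-b)}{z_1^2}\Big\}^h\Big(1+\frac{\delta'}{j+n}\Big)^{-h}. \tag{A.6}
$$

*Step 4: small $u$.* By (A.2), $W\epsilon/(1+\epsilon)=1-e^{-u}\le u$. Since $W\ge1-x$, it follows that $\epsilon\to0$ as $u\to0$, uniformly in $z$. By (A.5) there is $u_0$, independent of $z$, such that for $u<u_0$
$$
\log\frac{\eta(1-b)}{z_1^2}\le(1+x)(1-z)\epsilon\le\gamma\kappa u,\qquad\frac1\eta-1\ge\gamma v .
$$
Then $\delta'\ge\gamma\delta$, and
$$
\log\Big(1+\frac{\delta'}{j+n}\Big)\ge\frac{\gamma\delta}{j+n+\gamma\delta}\ge\gamma\lambda .
$$
By (A.6) and convexity, $S_{jc}-1\le e^{\gamma\varphi_{jc}}-1\le\gamma(e^{\varphi_{jc}}-1)$ for $c\geq1$. Subtract $U_z^0$ from both sides of (A.4), drop the terms with $c\le0$, and divide by $1-z=\gamma W$. This proves (4.2) for $z<1$.

For $z=1$, fix $A$ and let $z\uparrow1$, so that $u$ varies continuously. The left side of (4.2) converges by monotone convergence. The right side converges by dominated convergence, since $\varphi_{jc}\le\kappa ju/2$ and $\kappa<2$. □

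**Proof of Theorem 5.1.** Let $\{H_\mu\}$ be a finite family of multiples of monomials in $a_1,\dots,a_n$, with $\sum|H_\mu|^2=T_N$. Let $w_N$ be a real function of $N$. On the range of $\Pi_j$,
$$
\partial_i(H_\mu w_N)=w_{j+1}H_\mu a_i^*-w_ja_i^*H_\mu .
$$
Since $H_\mu$ commutes with every $a_i$, expanding the square gives
$$
\sum_{\mu,i}|\partial_i(H_\mu w_N)|^2=(j+n)(T_{j+1}w_{j+1}^2-2T_jw_jw_{j+1})+w_j^2(nT_j+jT_{j-1}). \tag{A.7}
$$

Write $J=j+L$ and $s_j=1-\sqrt{1-c/J}$. The operators (5.1) have the form $H_\mu w_N$ with $T_j=[J]_c$ and $w_j=T_j^{-1/2}$, and $w_j/w_{j-1}=1-s_j$. Moreover
$$
\bar\partial_i(H_\mu w_N)=-H_\mu a_i\,s_Nw_{N-1},\qquad\sum_{\mu,i}|H_\mu a_i|^2=NT_{N-1}.
$$
Apply (A.7) to the families $\{H_\mu\}$ and $\{H_\mu a_i\}$. With $s=s_j$ and $s'=s_{j+1}$, we find on the range of $\Pi_j$
$$
\begin{aligned}
B_1&=js^2+2(j+n)s'-2js,\qquad B_2=js^2,\\
B_3&=(j+n)\{(j+1)s'^2-2jss'(1-s)\}+js^2\{n+(j-1)(1-s_{j-1})^2\}.
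\end{aligned}
$$

From $s_j=c/\{J+\sqrt{J(J-c)}\}$ we see that $s_j$ decreases and $js_j$ increases. We also have
$$
s\le\frac cJ,\qquad4s^2\le\frac{c^2}{J(J-c)},\qquad2s'\ge\frac c{J+1}.
$$
In particular $B_1$ and $B_2$ are bounded, $0\le(j+1)s'-js\le s'$, and $j(s-s')\le s'$.

Replace $(1-s_{j-1})^2$ by the larger number $(1-s)^2$ and collect terms. The hypothesis on $c$ forces $n\ge2$, so
$$
\begin{aligned}
B_3&\le(n-1)\{j(s-s')^2+s'^2+2js^2s'\}+\{(j+1)s'-js+js^2\}^2+2js^3\\
&\le\frac{4(n-1)c^4+6c^4}{J^2}\le\frac{10(n-1)c^4}{J^2}.
\end{aligned}
$$
On the other hand, $1/x=1+1/\nu\le1+4(n-1)/c$. Therefore
$$
\begin{aligned}
B_1-\frac{B_2}x&\ge(n-1)\Big(2s'-\frac{4js^2}c\Big)\\
&\ge(n-1)c\Big\{\frac1{J+1}-\frac1J+\frac{L-c}{J(J-c)}\Big\}\ge\frac{(n-1)c(L-c-1)}{J^2}.
\end{aligned}
$$
Since $L-c-1\ge11c^3$, we conclude that
$$
xB_1-B_2-xB_3\ \ge\ x(n-1)c^4(N+L)^{-2}.
$$
The right side has positive expectation in every coherent state, and Lemma 2.1 completes the proof. □
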